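# An additive structure for nonextensive thermostatistics: a convolution on the line with $q$-Gaussian limits and a sharp entropy power inequality, for every $q>1$

Claude

*Autonomous unpublished manuscript*

**Abstract.** For every $q>1$ we construct a commutative and associative convolution of probability distributions on the real line, adapted to the $q$-Gaussians and to the Rényi–Tsallis entropies of order $q$. It is weakly continuous, preserves the stochastic order, and commutes with translations and dilations. For $q=3$ it is Voiculescu's free convolution. It is obtained by adding Legendre transforms of solutions of a nonlinear elliptic equation. We prove that the $q$-entropy power, raised to the exponent $(q+1)/4$, is superadditive. For compactly supported distributions we prove three further results. When both entropy powers are positive, equality holds exactly for $q$-Gaussians. Normalized convolution powers of a centered nondegenerate distribution converge to a $q$-Gaussian, with nondecreasing entropy and with convergence of the densities and of the generalized Fisher information. Finally, the same power of the entropy power is concave along the $q$-Gaussian convolution semigroup.

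**Keywords:** Rényi and Tsallis entropies; $q$-Gaussian distributions; generalized Fisher information; entropy power inequality; central limit theorem; free convolution

## 1. Introduction and preliminary definitions

The Gaussian distribution owes its place in information theory to two groups of results. The first concerns a single distribution: the maximum entropy property, the Cramér–Rao and Stam inequalities, and the de Bruijn identity. The second concerns the composition of distributions. Convolution preserves the Gaussian family and attracts other distributions to it, and the entropy power is superadditive, with equality for Gaussians.

In [1], building in part on [2], Bercher carries the first group over to the $q$-entropies and $q$-Gaussians by means of a generalized Fisher information. For combined systems he finds that additivity is lost, and obtains only an upper bound. Ordinary convolution cannot restore the second group, since it does not preserve the $q$-Gaussians. The purpose of this paper is to construct a convolution that does restore it, in dimension one and for all $q>1$.

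### Entropies, Fisher information and $q$-Gaussians

Let $\mathcal P$ be the set of probability distributions on $\mathbb R$, and $\mathcal P_c$ the subset of those with compact support. We write $F_\mu$ for the distribution function of $\mu$, and $D_\lambda\mu$ for its image under $x\mapsto\lambda x$. If $\mu$ has density $f$, its information generating function and its $q$-entropy power are
$$M_q[\mu]=\int f^q\,dx,\qquad N_q[\mu]=M_q[\mu]^{-2/(q-1)}.\tag{1}$$
Without a density we set $M_q=\infty$ and $N_q=0$. The Rényi and Tsallis entropies are increasing functions of $N_q$. For $\beta>1$, the two generalized Fisher information measures of [1] are
$$\phi_{\beta,q}[\mu]=\int f\,|f^{q-2}f'|^\beta dx,\qquad I_{\beta,q}[\mu]=(q/M_q[\mu])^\beta\,\phi_{\beta,q}[\mu].\tag{2}$$

**Definition 1.** A $q$-Gaussian is a translate of a distribution with density proportional to $(1-(q-1)\gamma x^2)_+^{1/(q-1)}$, where $\gamma>0$.

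This is the convention of [1]. Much of the physics literature calls the index $2-q$.

### Earlier composition laws

Rényi entropy power inequalities are known for independent sums, see e.g. [3]. However, an independent sum of $q$-Gaussians is only a scale mixture of $q$-Gaussians [4]. Johnson and Vignat [5] defined an operation that preserves the $q$-Gaussians. Their entropy power inequality involves the Kullback–Leibler divergence of randomly rescaled variables, rather than $N_q$. The $q$-central limit theorem of [6] concerns the heavy-tailed range and uses a transform that is not injective; see [7] and the reply [8]. Savaré and Toscani [9] proved the concavity of a Rényi entropy power along the porous medium equation, with no underlying convolution.

In noncommutative probability, the distributions of Definition 1 are called power semicircle laws [10], and generalized Cauchy transforms have been examined as a possible source of cumulants for them [11]. The case $q=3$ is well understood. The semicircle law is the central limit for free convolution [12], $M_3$ is a multiple of the free Fisher information, and Voiculescu's free Stam inequality [13] says that $N_3$ is superadditive. To our knowledge, no associative convolution with the corresponding properties was known for any other $q>1$.

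### Structure and contributions of the paper

**Theorem.** *Let $q>1$. There is a binary operation $\circledast$ on $\mathcal P$ with the following properties.*

*(a) It is commutative and associative, it commutes with every $D_\lambda$, and $\mu\circledast\delta_b$ is the translate of $\mu$ by $b$. In each argument it is nondecreasing for the stochastic order and $1$-Lipschitz for the Lévy distance. It preserves $\mathcal P_c$, where it is linearized by an injective transform. For $q=3$ it is free additive convolution.*

*(b) For all $\mu,\nu\in\mathcal P$,*
$$N_q[\mu\circledast\nu]^{\frac{q+1}4}\ \ge\ N_q[\mu]^{\frac{q+1}4}+N_q[\nu]^{\frac{q+1}4}.\tag{3}$$
*If $\mu,\nu\in\mathcal P_c$ have positive entropy powers, equality holds if and only if both are $q$-Gaussians.*

*(c) Let $\mu\in\mathcal P_c$ have mean zero, $\mu\ne\delta_0$, and put $\mu_n=D_{n^{-2/(q+1)}}\mu^{\circledast n}$. Then $N_q[\mu_n]$ is nondecreasing. For large $n$, $\mu_n$ has a density, which converges uniformly to that of a $q$-Gaussian. The quantities $N_q$, $\phi_{\beta,q}$ and $I_{\beta,q}$ converge to those of the limit.*

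*(d) If $\mu\in\mathcal P_c$ and $G$ is a centered $q$-Gaussian, then $s\mapsto N_q[\mu\circledast D_{s^{2/(q+1)}}G]^{(q+1)/4}$ is concave on $(0,\infty)$.*

By the equality case, the exponent in (3) cannot be lowered.

Section 2 constructs the convolution, and Section 3 proves (b)–(d). The Dirichlet problem on which the construction rests is solved in the Appendix.

Our models in free probability are the $R$-transform [12], subordination [13, 14], the Lévy distance estimate [15], superconvergence [16] and the monotonicity of free Fisher information [17]. We also use the hodograph method of gas dynamics and Weinstein's axially symmetric potentials [18].

## 2. Construction of the convolution

Throughout, we put
$$k=\frac{q-1}2,\qquad a=\frac{1+k}{2k},\qquad \mathcal N=N_q^{(q+1)/4}=M_q^{-a}.$$
Note that $2a>1$. Let $H=\{z=(x,y):y>0\}$ and $\|z\|=|x|+y^{1/k}$. A limit at infinity means $\|z\|\to\infty$ in $H$, with no restriction on the direction. The constants implied by $\asymp$ depend only on $q$.

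### 2.1. Every compactly supported distribution has a nonlinear harmonic extension

We consider smooth, hence real analytic, solutions on $H$ of
$$u_{yy}+u_x^{\,q-3}u_{xx}=0,\qquad u_x>0.\tag{4}$$
This equation is invariant under translations in $x$, under $u\mapsto u(\lambda x,\lambda^ky)$, and under $u\mapsto1-u(-x,y)$. To a solution we attach
$$f=u_x,\qquad g=-u_y,\qquad w=f^k/k,\qquad c=f^{k-1},\qquad \zeta=g-iw.$$
The relations $f_y=-g_x$ and $g_y=c^2f_x$ are together equivalent to $\zeta_y=ic\,\zeta_x$. Thus $\zeta$ is holomorphic for the complex structure on $H$ in which $dx+ic\,dy$ has type $(1,0)$. The word *holomorphic* always refers to this structure.

The linearization of (4) is $L\psi=\psi_{yy}+(c^2\psi_x)_x$. It annihilates $y$ and, by the symmetries, $f$ and $xf-kyg$. Put
$$\mathcal L\varphi=fL(f\varphi)=(f^{2k}\varphi_x)_x+(f^2\varphi_y)_y .$$
We call $\varphi$ *harmonic* if $\mathcal L\varphi=0$, and *subharmonic* if $\mathcal L\varphi\ge0$. In terms of the Hodge star, $\mathcal L\varphi\,dx\wedge dy=d((kw)^{2a}*d\varphi)$. Both notions are therefore preserved by holomorphic maps that preserve $\zeta$. For a function of $(g,w)$,
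$$\mathcal L\,\Phi(g,w)=J\,\Delta_a\Phi,\qquad \Delta_a=\partial_g^2+\partial_w^2+\frac{2a}w\partial_w,\qquad J=f^{q-1}(c^2f_x^2+f_y^2).\tag{5}$$
The measure $J\,dx\,dy$ is the pullback of $(kw)^{2a}dg\,dw$ by $\zeta$.

The solution corresponding to $\delta_0$ is explicit. Regard $f=(kw)^{1/k}$ as a function of $\zeta$, and set
$$\Gamma(\zeta)=\kappa|\zeta|^{-2a},\qquad \kappa^{-1}=(1+k)k^{1/k}\int_0^\pi\sin^{2a}\theta\,d\theta,\qquad z_0(\zeta)=\Gamma(\zeta)\,(kg,f).$$
Then $\Delta_a\Gamma=0$. With $g+iw=\rho e^{i\theta}$ we have
$$x_0=k\kappa\rho^{-1/k}\cos\theta,\qquad y_0=\kappa k^{1/k}\rho^{-1}\sin^{1/k}\theta,$$
so $z_0$ is a diffeomorphism from $\{w>0\}$ onto $H$. Differentiation shows that $dx_0+ic\,dy_0$ is proportional to $d\zeta$, and that
$$f\,dx_0-g\,dy_0=-\kappa k^{1/k}\,(k\sin^2\theta+k^{-1}\cos^2\theta)\sin^{1/k-1}\theta\,d\theta .$$
A primitive of this form is thus a solution $u_0=U_*(x/y^{1/k})$ of (4). By the choice of $\kappa$, we may take $U_*$ to increase from $0$ to $1$. For this solution,
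$$f_0\asymp y\|z\|^{-1-k},\qquad|\zeta_0|\asymp\|z\|^{-k},\qquad g_0/f_0=x/(ky).$$

Every solution of (4) carries three harmonic functions,
$$v=y/f,\qquad t=x-kyg/f,\qquad h=\Gamma(\zeta)-v .$$

**Definition 2.** The *extension* of $\mu\in\mathcal P_c$ is a solution $u_\mu$ of (4) that tends to $F_\mu(x)$ at $(x,0)$ whenever $F_\mu$ is continuous at $x$, and such that $u_\mu-u_0\to0$ at infinity.

**Proposition 1** [Extension]. *Every $\mu\in\mathcal P_c$ has a unique extension.*

*(i) If $F_\mu\le F_\nu+\delta$ with $\delta\geq0$, then $u_\mu\le u_\nu+\delta$.*

*(ii) If $\mu$ is supported in $[-R,R]$, $R>0$, then*
$$|t|\le R,\qquad c_0\,y\,(R+\|z\|)^{-1-k}\le f(z)\le f_0(x-t(z),y),\tag{6}$$
*where $c_0>0$ depends only on $q$.*

*(iii) If $\mu_n\to\mu$ weakly, with supports in a fixed bounded interval, then $u_{\mu_n}\to u_\mu$ in $C^\infty_{\rm loc}(H)$.*

The proof is in the Appendix. We record some consequences.

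By (i), $u_0(x-R,y)\le u\le u_0(x+R,y)$. By (6) and the definition of $t$,
$$(g,f)(z)=\lambda\,(g_0,f_0)(x-t,y)\quad\text{with }0<\lambda\le1,\tag{7}$$
and $\lambda\asymp1$ when $\|z\|\ge2R$. Since $\Gamma(\zeta_0)f_0=y$, we get $\Gamma(\zeta)f\ge\lambda^{1-2a\min(1,k)}y\ge y$. Hence
$$h\ge0\ \text{ on }H;\qquad |\zeta|\asymp\|z\|^{-k}\ \text{ and }\ v\asymp\|z\|^{1+k}\ \text{ for }\|z\|\ge2R.\tag{8}$$
The inequality $h\ge0$ gives $|g|^{2a}\le\kappa f/y$. By Hölder's inequality, for every bounded interval $I$,
$$\int_I|g(x,y)|\,dx\le C_I\,y^{-1/(2a)}.\tag{9}$$

Each $f(\cdot,y)$ is a probability density. We write $\langle\varphi\rangle_y=\int\varphi(x,y)f(x,y)\,dx$.

**Lemma 1.** *Let $\varphi$ be bounded and continuous on $\{y\ge\eta\}$, $\eta>0$, and subharmonic in the interior. Then $\langle\varphi\rangle_y$ is nonincreasing. If $\varphi$ is harmonic, this average is constant, and it equals $\varphi(\infty)$ when that limit exists.*

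*Proof.* We may assume $\varphi\ge0$. The function $\psi=f\varphi$ satisfies $L\psi\ge0$ and tends to $0$ at infinity. Let $\Psi$ be smooth, convex, nondecreasing, and zero near $0$. Then $\Psi(\psi)$ has bounded support and $L\Psi(\psi)\ge0$. So $\int\Psi(\psi)\,dx$ is convex in $y$ and vanishes for large $y$; it is therefore nonincreasing. Now let $\Psi$ increase to the identity. For harmonic $\varphi$, apply this to $\pm\varphi$ and let $y\to\infty$. ∎

### 2.2. The Legendre transform of the extension generates cumulants

Let $B_\rho=\{|\zeta|<\rho,\ w>0\}$.

**Lemma 2.** *If $\Delta_aT=0$ and $|T|\le C|\zeta|^{-1/k}$ on $B_\rho$, then near $0$ the function $T$ is a convergent power series in $g$ and $w^2$.*

*Proof.* On each half-circle $g+iw=re^{i\theta}$, expand $T$ in the Gegenbauer polynomials $C_n^{(a)}(\cos\theta)$. They form an orthogonal basis for the weight $\sin^{2a}\theta$. On compact ranges of $r$, interior estimates give $|\nabla T|=O(1/w)$. Since $2a>1$, integration by parts in $\theta$ produces no boundary terms. The $n$th coefficient therefore solves the radial equation, and equals $A_nr^n+A_n'r^{-n-2a}$.

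Since $2a>1/k$, the bound on $T$ forces $A_n'=0$. The bound on one half-circle shows that $A_n$ grows at most geometrically. Finally, $r^nC_n^{(a)}(\cos\theta)$ is a polynomial in $g$ and $w^2$, homogeneous of degree $n$ in $(g,w)$, whose coefficients grow at most geometrically in $n$. ∎

The Legendre transform of $u$ is $W=xf-yg-u$, and $dW=x\,df-y\,dg$. We denote by $W_0(\zeta)$ that of $u_0$.

**Proposition 2** [Linearizing transform]. *Let $\mu\in\mathcal P_c$. For small $\rho$, $\zeta$ maps a neighborhood of infinity in $H$ diffeomorphically onto $B_\rho$. In this coordinate,*
$$T_\mu=(W-W_0)/f$$
*solves $\Delta_aT_\mu=0$ and is a convergent power series in $g$ and $w^2$. Its germ at $0$ determines $\mu$. With $T=T_\mu$,*
$$\begin{aligned}z&=z_0(\zeta)+(T+kwT_w,\,-fT_g),& h&=T_g,\\ u&=u_0(z_0(\zeta))+kf\,(gT_g+wT_w),\qquad& t&=T+k(gT_g+wT_w).\end{aligned}\tag{10}$$
*Moreover $T_\mu=\int x\,d\mu+V(\mu)\,g+O(|\zeta|^2)$, where $V(\mu)>0$ unless $\mu$ is a Dirac mass.*

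The coefficient $V$ will play the role of the variance.

*Proof.* By (8) and $y=vf$, the holomorphic map $\zeta:\{\|z\|>2R,\ |\zeta|<\rho\}\to B_\rho$ is proper for small $\rho$. To find its degree, note that the preimages of $-is$ satisfy $|x|=|t|\le R$ and $y\asymp1/s$. As $s\to0$, the rescaled solutions $u(s^{-1/k}x,y/s)$ converge to $u_0$ in $C^\infty_{\rm loc}$, by Proposition 1(iii), and the rescaled preimages stay in a compact subset of $H$. Since $\zeta_0$ is a diffeomorphism, there is a single preimage and it is regular. The degree is one.

Holomorphy gives $x_f=c^2y_g$, that is, $W_{ff}+c^2W_{gg}=0$. The same holds for $W_0$, and it follows that $\Delta_aT=0$.

If $g\ge0$, then $x\ge-R$. For large $\|z\|$, each of $|xf|$, $|yg|$ and $1-u\le1-u_0(x-R,y)$ is then $O(y\|z\|^{-k})=O(f|\zeta|^{-1/k})$. So $W+1$ is $O(f|\zeta|^{-1/k})$, and so is $W_0+1$. If $g\le0$, the same bound holds for $W$ and $W_0$. Lemma 2 therefore applies to $T$.

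The formulas (10) follow from $x=W_f$, $y=-W_g$ and $f\partial_f=kw\partial_w$. They recover $u$ on an open set, hence on $H$ by analyticity. So $T$ determines $\mu$.

By Lemma 1, $T(0)=\langle t\rangle_y$ for all $y$. As $y\to0$ this average tends to $\int x\,d\mu$, because $tf=xf-kyg$, $t$ is bounded, and (9) holds. Likewise $V=\langle h\rangle_y\ge0$ for all $y$. If $V=0$, then $T_g=h=0$. A power series in $w^2$ annihilated by $\Delta_a$ is constant, so $T$ equals a constant $b$. This is the transform of $\delta_b$. ∎

The symmetries of (4) show that translation by $b$ adds $b$ to $T_\mu$, and that
$$T_{D_\lambda\mu}(\zeta)=\lambda T_\mu(\lambda^k\zeta)\quad(\lambda>0),\qquad T_{D_{-1}\mu}(g,w)=-T_\mu(-g,w).\tag{11}$$

### 2.3. The sum of two transforms is again a transform

This is the central step. Quantities attached to $\mu_j$ carry the index $j$.

**Proposition 3** [Existence and subordination]. *For $\mu_1,\mu_2\in\mathcal P_c$ there is a unique $\mu\in\mathcal P_c$, denoted $\mu_1\circledast\mu_2$, such that*
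$$T_\mu=T_{\mu_1}+T_{\mu_2}.$$
*There are holomorphic maps $\omega_j:H\to H$, from the structure of $\mu$ to that of $\mu_j$, which tend to infinity at infinity and satisfy*
$$\zeta=\zeta_1\circ\omega_1=\zeta_2\circ\omega_2,\qquad h=h_1\circ\omega_1+h_2\circ\omega_2.\tag{12}$$
*For each $z\in H$, the pair $(\omega_1(z),\omega_2(z))$ is the only critical point of*
$$\Lambda(\omega_1,\omega_2)=u_1(\omega_1)+u_2(\omega_2)-u_0(\omega_1+\omega_2-z).$$
*This critical point is nondegenerate, and the critical value is $u_\mu(z)$.*

*Proof.* **The surface.** Consider the complex curve $X=\{(\omega_1,\omega_2):\zeta_1(\omega_1)=\zeta_2(\omega_2)\}$. In suitable local coordinates its equation is $s_1^{n_1}=s_2^{n_2}$. Let $\Sigma$ be its normalization, the possibly disconnected Riemann surface obtained by separating the local branches. The common value $\zeta$ is holomorphic and nonconstant on every component. On $\Sigma$ define
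$$\omega_0=z_0(\zeta),\qquad z=(x,y)=\omega_1+\omega_2-\omega_0,\qquad u=u_1(\omega_1)+u_2(\omega_2)-u_0(\omega_0).$$
The values of $f$, $g$ and $c$ are the same at the three points $\omega_j=(x_j,y_j)$. Therefore
$$du=f\,dx-g\,dy,\qquad dx+ic\,dy\ \text{ has type }(1,0)\text{ on }\Sigma.\tag{13}$$
Also $y=(\Gamma-h_1-h_2)f$. Since $h_j\ge0$, we have $y\le y_j$ for $j=0,1,2$.

By Proposition 2, $\Sigma$ contains a *sheet at infinity*, parametrized by $\zeta\in B_\rho$. On it, $z$ and $u$ are given by (10) with $T=T_1+T_2$. In particular $z=z_0(\zeta)+O(1)$ there, and $y>0$ if $\rho$ is small.

**The map $z$ is a diffeomorphism from $\Sigma^+=\{y>0\}$ onto $H$.** On $\{y_j\ge\eta\}$, we have $\zeta_j(\omega_j)\to0$ if and only if $\omega_j\to\infty$. Consider a sequence in $\Sigma$ with $y\ge\eta$. If one of $\omega_0,\omega_1,\omega_2$ tends to infinity, then all three do. The sequence then enters the sheet at infinity, and $z\to\infty$. Hence $z:\Sigma^+\to H$ is proper. No component of $\Sigma^+$ is compact, so $z$ is nonconstant on each.

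By (13), $z$ solves a Beltrami system with smooth coefficients. We use the classical local description of nonconstant solutions [19, 20]. In a holomorphic coordinate $s$ centered at any point,
$$x+ic(0)\,y=\text{const}+As^m+o(|s|^m),\qquad A\neq0,\quad m\ge1,$$
and $z$ is open and discrete, with local degree $m$. So $z$ is a finite branched covering of $H$.

For large $Y$, a preimage of $(0,Y)$ has $y_0\ge Y$. It therefore lies on the sheet at infinity, with $z_0(\zeta)=(0,Y)+O(1)$, so that $Y\zeta$ is close to $\zeta_0(0,1)$. Near that point, the maps $\zeta\mapsto(Y^{-1/k}x(\zeta/Y),\,Y^{-1}y(\zeta/Y))$ converge in $C^1$ to the diffeomorphism $z_0$. There is thus a single preimage, and it is regular. The covering has degree one, and $m=1$ everywhere.

**The function $u$ is an extension.** We now regard $u$ as a function on $H$. It is bounded, and it solves (4) by (13).

As $\zeta$ approaches $\partial B_\rho$, either $z\to\infty$, or $y\to0$, or $z$ approaches a fixed bounded set. The image of the sheet at infinity is therefore open and relatively closed in the exterior of a large half-disc, so it covers that exterior. There $x-x_0=O(1)$ and $y/y_0\to1$. Hence (10) gives $u-u_0\to0$ at infinity, and each $u(\cdot,y)$ is a distribution function.

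Since $y/f\le\Gamma$, estimate (9) holds, and its right side is integrable at $y=0$. So $u(\cdot,y)$ converges in $L^1_{\rm loc}$, as $y\to0$, to a nondecreasing function $F$. By monotonicity in $x$, $u$ tends to $F$ at its continuity points. For fixed large $|x|$ and $y\to0$, we have $f\to0$ and $y_0\to0$, so (10) gives $F(x)=\mathbf 1_{x>0}$.

Thus $u$ is the extension of some $\mu\in\mathcal P_c$. Its Legendre transform is $W_1+W_2-W_0$, so $T_\mu=T_1+T_2$, and (12) holds by construction. Uniqueness follows from Proposition 2.

**The critical point.** The critical points of $\Lambda$ are the points of $X$ lying over $z$. There is exactly one. Suppose that $n_1,n_2\ge2$ there. If $\gcd(n_1,n_2)>1$, several points of $\Sigma^+$ lie over $z$. Otherwise the branch is $(s^{n_2},s^{n_1})$, and $dz=0$ at $s=0$. Both cases are impossible, so $d\zeta_1$ and $d\zeta_2$ do not both vanish, and $X$ is smooth at this point.

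A vector in the kernel of the Hessian satisfies $d\zeta_1\,\dot\omega_1=d\zeta_2\,\dot\omega_2=d\zeta_0\,(\dot\omega_1+\dot\omega_2)$. It is tangent to $X$ and annihilated by $dz$, so it is zero. ∎

### 2.4. The convolution preserves order and extends to all distributions

**Proposition 4** [Monotonicity]. *Let $\mu,\mu',\nu\in\mathcal P_c$ and $\delta\ge0$. If $F_{\mu'}\le F_\mu+\delta$, then $F_{\mu'\circledast\nu}\le F_{\mu\circledast\nu}+\delta$.*

*Proof.* Let $u_\tau$ be the extension of $(1-\tau)\mu+\tau\mu'$. Fix $z$, and let $\Lambda_\tau$ be the function of Proposition 3 for this distribution and $\nu$. By Proposition 1, $\tau\mapsto u_\tau$ is continuous in $C^2_{\rm loc}$, and for $\tau'>\tau$,
$$-(\tau'-\tau)\le u_{\tau'}-u_\tau\le\delta(\tau'-\tau).$$
Interpolation between $C^0$ and $C^2$ gives $|\nabla(u_{\tau'}-u_\tau)|^2=o(|\tau'-\tau|)$ locally uniformly. By nondegeneracy, the critical point moves by $o(|\tau'-\tau|^{1/2})$. The critical value is therefore continuous in $\tau$, and it increases by at most $\delta(\tau'-\tau)+o(\tau'-\tau)$. Hence $u_{\mu'\circledast\nu}\le u_{\mu\circledast\nu}+\delta$, and we let $y\to0$. ∎

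*Proof of part (a) of the Theorem.* On $\mathcal P_c$, the algebraic properties follow from the additivity and injectivity of $T$, and from (11). Proposition 4 and covariance under translations give monotonicity and the Lipschitz bound.

The set $\mathcal P_c$ is dense in $\mathcal P$, which is complete for the Lévy distance. So $\circledast$ has a unique continuous extension, with the same algebraic and Lipschitz properties. Monotonicity passes to the limit if we approximate by projecting onto $[-n,n]$.

If $q=3$, then $u$ is the Poisson integral of $F_\mu$, and $\pi\zeta$ is the Cauchy transform of $\mu$. In complex notation $z_0=1/(\pi\zeta)$, so $z-z_0(\zeta)$ is the $R$-transform at $\pi\zeta$. By (10) it is additive. Thus $\circledast$ is free convolution on $\mathcal P_c$, and on $\mathcal P$ by continuity [15]. ∎

## 3. Information theoretic properties

### 3.1. Central limit theorem

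For $s>0$, define $\rho_s$ by $\kappa\rho_s^{-2a}=s$, and put
$$A^{(s)}(x)=k^2\Big(\rho_s^2-\frac{x^2}{(1+k)^2s^2}\Big).$$
By the choice of $\kappa$, $(A^{(s)})_+^{1/(q-1)}$ is a probability density. We call this $q$-Gaussian $G_s$. We have $G_s=D_{s^{2/(q+1)}}G_1$, so these are all the centered $q$-Gaussians.

**Proposition 5** [Central limit theorem]. *Let $\mu$ and $\mu_n$ be as in part (c) of the Theorem, and let $V=V(\mu)$. There is a compact interval $I$, containing the support of $G_V$ in its interior, such that for large $n$ the distribution $\mu_n$ has density $\mathbf 1_I\,(A_n)_+^{1/(q-1)}$, with*
$$\|A_n-A^{(V)}\|_{C^2(I)}=O\big(n^{-(q-1)/(q+1)}\big).$$
*Moreover $T_{G_s}=sg$ for every $s>0$. Consequently $G_s\circledast G_{s'}=G_{s+s'}$.*

Since $\phi_{\beta,q}[\mu_n]=(q-1)^{-\beta}\int_I(A_n)_+^{1/(q-1)}|A_n'|^\beta dx$, this gives all the convergence statements in part (c).

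*Proof.* Put $\varepsilon=n^{-(q-1)/(q+1)}$. By (11),
$$T_{\mu_n}(\zeta)=\varepsilon^{-1}T_\mu(\varepsilon\zeta)=Vg+O(\varepsilon).$$
This holds with all derivatives, on bounded sets of the variables $(g,w^2)$. Define $z(\zeta)$ and $u(\zeta)$ on $B_{2\rho_V}$ by (10), with $T=T_{\mu_n}$.

The condition $y>0$ reads $g^2+w^2<(\kappa/T_g)^{1/a}$. By the implicit function theorem it is equivalent to $w^2<p_n(g)$, where $p_n=\rho_V^2-g^2+O(\varepsilon)$ in $C^2$. This region is connected. By analytic continuation from a small half-disc, the identities
$$\zeta_{\mu_n}(z(\zeta))=\zeta,\qquad u_{\mu_n}(z(\zeta))=u(\zeta),\qquad du=f\,dx-g\,dy\tag{14}$$
hold throughout it.

On the arc $w^2=p_n(g)>0$ we have $y=0$, and so $x=t$. Let $X_n(g)$ be the expression for $t$ in (10), evaluated at $w^2=p_n(g)$. Then $X_n(g)=(1+k)Vg+O(\varepsilon)$ in $C^2$. By (14), $F_{\mu_n}(x)=u$ and $dF_{\mu_n}=f\,dx$ along the arc. By (10), $u$ tends to $0$ and $1$ at its two ends, so the arc carries all the mass. Since $f^{q-1}=k^2w^2$, we may take $A_n=k^2\,p_n\circ X_n^{-1}$.

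By Proposition 1(iii) we can let $n\to\infty$ in (14). The identities then hold for $G_V$ on all of $B_{\rho_V}$, with $T=Vg$. Hence $T_{G_V}=Vg$, and (11) gives the same for every $s$. ∎

### 3.2. Additivity and the entropy power inequality

By (12), the function $h$ is additive. We first show that it also determines the entropy. Let $K=\kappa^{-1/a}k^{-2}(2a+2)/(2a+1)$.

**Lemma 3.** *For $\mu\in\mathcal P_c$, with values in $(0,\infty]$,*
$$M_q[\mu]=\sup_{y>0}\int f(x,y)^q\,dx=q(q-1)\iint_HvJ\,dx\,dy=\frac1K\,\sup_{y>0}\,\langle h^{-1/a}\rangle_y.\tag{15}$$

*Proof.* The weak lower semicontinuity of $M_q$ gives $M_q[\mu]\le\sup_y\int f^q$. For the converse, assume that $\mu$ has a density, and put $\psi=(u(x+\tau,y)-u(x,y))/\tau$. This function is continuous up to $y=0$ and tends to $0$ at infinity. It solves $\psi_{yy}+(b\psi_x)_x=0$ for a smooth $b>0$. The argument of Lemma 1 and Jensen's inequality give
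$$\int\psi(x,y)^q\,dx\le\int\psi(x,0)^q\,dx\le M_q[\mu].$$
Letting $\tau\to0$ proves the first equality.

For $\Psi$ as in Lemma 1, the function $m(y)=\int\Psi(f)\,dx$ satisfies
$$\sup m=\int_0^\infty y\,m''\,dy=\iint y\,\Psi''(f)(c^2f_x^2+f_y^2).$$
Letting $\Psi''(s)$ increase to $q(q-1)s^{q-2}$ proves the second equality.

By (5), $g^2-w^2/(2a+1)$ is harmonic. It vanishes at infinity, so its averages are zero. Hence $\langle\Gamma^{-1/a}\rangle_y=K\int f^q dx$. Since $h\le\Gamma$, we get $\sup_y\langle h^{-1/a}\rangle_y\ge KM_q[\mu]$.

Conversely, $\varphi_\varepsilon=(h+\varepsilon)^{-1/a}$ is bounded and subharmonic, and $h+\varepsilon\ge\Gamma$ wherever $v\le\varepsilon$. Therefore
$$\langle\varphi_\varepsilon\rangle_y\le KM_q[\mu]+\varepsilon^{-1/a}\int_{\{f<y/\varepsilon\}}f\,dx.$$
By tightness, the last integral tends to $0$ with $y$. The left side is nonincreasing in $y$, so it never exceeds $KM_q[\mu]$. Now let $\varepsilon\to0$. ∎

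The next lemma leads to a version of Littlewood's subordination principle.

**Lemma 4.** *A bounded subharmonic function $\varphi$ on $H$ has a bounded harmonic majorant $\widehat\varphi$, nondecreasing in $\varphi$, with $\widehat\varphi(\infty)=\sup_y\langle\varphi\rangle_y$.*

*Proof.* Solve the Dirichlet problem with data $\varphi$ on increasing rectangles that exhaust $\{y>\eta\}$ and have their base on $y=\eta$. The solutions majorize $\varphi$. They increase to a bounded harmonic function, equal to $\varphi$ on $y=\eta$, whose averages are $\langle\varphi\rangle_\eta$ by Lemma 1. As $\eta\downarrow0$, these functions increase to a bounded harmonic $\widehat\varphi$ with averages $\sup_y\langle\varphi\rangle_y$. It has a limit at infinity by Lemma 2, and Lemma 1 identifies this limit. ∎

**Proposition 6** [Entropy power inequalities]. *Let $\mu_1,\dots,\mu_n\in\mathcal P_c$. For nonempty $S\subseteq\{1,\dots,n\}$, let $\mu_S$ be the convolution of the $\mu_i$ with $i\in S$. If $b_S\ge0$ and $\sum_{S\ni i}b_S=1$ for every $i$, then*
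$$\mathcal N[\mu_1\circledast\dots\circledast\mu_n]\ge\sum_Sb_S\,\mathcal N[\mu_S].\tag{16}$$
*Inequality (3) holds on all of $\mathcal P$. For distributions in $\mathcal P_c$ with positive entropy powers, it is an equality exactly when both are $q$-Gaussians.*

Inequalities of the form (16) for ordinary sums and Shannon entropy go back to [21, 22]. Take identical $\mu_i$, and $b_S=1/(n-1)$ for $|S|=n-1$. This shows that $\mathcal N[\mu^{\circledast n}]/n$ is nondecreasing, which is the monotonicity statement in part (c).

*Proof.* **The inequalities.** Let $\mu$ be the full convolution. Proposition 3 provides a subordination map $\omega_S$ from $\mu$ to each $\mu_S$. Near infinity, $h_S\circ\omega_S=\partial_gT_{\mu_S}(\zeta)$. Hence
$$h=\sum_Sb_S\,h_S\circ\omega_S$$
near infinity, and on all of $H$ because harmonic functions are real analytic.

Put $\varphi_\varepsilon=(h_S+\varepsilon)^{-1/a}$. The function $\widehat\varphi_\varepsilon\circ\omega_S$ is bounded and harmonic for $\mu$, with limit $\widehat\varphi_\varepsilon(\infty)\le KM_q[\mu_S]$. Applying Lemma 1 and letting $\varepsilon\to0$, we obtain
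$$\big\langle(h_S\circ\omega_S)^{-1/a}\big\rangle_y\le KM_q[\mu_S],\tag{17}$$
where the averages are those of $\mu$. Minkowski's inequality for the negative exponent $-1/a$ gives
$$\langle h^{-1/a}\rangle_y^{-a}\ \ge\ \sum_Sb_S\big\langle(h_S\circ\omega_S)^{-1/a}\big\rangle_y^{-a}\ \ge\ K^{-a}\sum_Sb_S\,\mathcal N[\mu_S].\tag{18}$$
Taking the infimum over $y$ and using (15) proves (16).

For general $\mu,\nu\in\mathcal P$, condition both on $[-n,n]$. The entropy powers of the conditioned distributions converge to those of $\mu$ and $\nu$. Then (3) follows from the continuity of $\circledast$ and the lower semicontinuity of $M_q$.

**The case of equality.** For a translate of $G_s$ we have $h\equiv s$, so $\mathcal N=K^as$. Thus two $q$-Gaussians give equality.

Conversely, let $\mu_1,\mu_2\in\mathcal P_c$, with $\Phi_j=KM_q[\mu_j]<\infty$, and suppose that $\mu_1$ is not a $q$-Gaussian. Put $V=V(\mu_1)>0$. The function $h_1$ is not constant, since otherwise $T_1=b+Vg$ and $\mu_1$ would be a translate of $G_V$. All the averages of $h_1$ equal $V$, so Jensen's inequality gives $\Phi_1>V^{-1/a}$.

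Put $\varphi_\varepsilon=(h_1+\varepsilon)^{-1/a}$. As $\varepsilon\downarrow0$, the majorants $\widehat\varphi_\varepsilon$ increase and $\widehat\varphi_\varepsilon(\infty)\to\Phi_1$. On the other hand $\varphi_\varepsilon\le h_1^{-1/a}$, which tends to $V^{-1/a}$ at infinity. By (6) and (8), $v_1$ is bounded on bounded sets and tends to infinity at infinity. So there are $\delta,\ell>0$ such that $\widehat\varphi_\varepsilon-\varphi_\varepsilon\ge\delta$ on $\{v_1\ge\ell\}$, for all small $\varepsilon$.

On the bounded set $\{v_1<\ell\}$, consider $\psi=f_1(\widehat\varphi_\varepsilon-\varphi_\varepsilon)-\delta y/\ell$. It satisfies $L_1\psi\le0$, and its lower limit is nonnegative at every boundary point, including those on $y=0$. The maximum principle yields
$$\widehat\varphi_\varepsilon-\varphi_\varepsilon\ge\delta\min(v_1/\ell,1)\quad\text{on }H.$$
By (12), $v_1\circ\omega_1=v+h_2\circ\omega_2\ge h_2\circ\omega_2$. By (17) and Markov's inequality, $h_2\circ\omega_2\ge(2\Phi_2)^{-a}$ with probability at least $1/2$ under each density $f(\cdot,y)$. Hence (17) for $\mu_1$ improves to
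$$\big\langle(h_1\circ\omega_1)^{-1/a}\big\rangle_y\le\Phi_1-\delta',$$
with $\delta'>0$ independent of $y$. Inserting this in (18) makes (3) strict. ∎

The use of Jensen's inequality above also gives a variational characterization in the spirit of [1]. On $\mathcal P_c$ we have $\mathcal N[\mu]\le K^aV(\mu)$, and the $q$-Gaussians are the only maximizers of the $q$-entropy at a fixed positive value of the additive quantity $V$.

### 3.3. Concavity of the entropy power

Convolution with $G_s$ takes the place of the heat flow. It differs from the porous medium flow of [1, 9], since the width of $G_s$ grows like $s^{2/(q+1)}$ and not like $s^{1/(q+1)}$. The next result is the counterpart of Costa's theorem [23]. It proves part (d).

**Proposition 7** [Concavity]. *Let $\mu\in\mathcal P_c$, and let $v$ and $J$ be those of its extension. For $s>0$,*
$$M_q[\mu\circledast G_s]=q(q-1)\iint_H(v-s)_+\,J\,dx\,dy.\tag{19}$$
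*The function $s\mapsto\mathcal N[\mu\circledast G_s]$ is concave on $(0,\infty)$.*

*Proof.* Let $\omega$ be the subordination map from $\mu\circledast G_s$ to $\mu$. By (10) and analyticity, $z=\omega(z)+s(g,-f)$. So $\omega$ is injective, and $v\circ\omega-s$ is the function $y/f$ of $\mu\circledast G_s$.

The image of $\omega$ is all of $\{v>s\}$. Indeed, a point with $v>s$ has $\Gamma(\zeta)>s$, so $\zeta\in B_{\rho_s}$. By (14) for $G_s$, it is then the first coordinate of a point of $\Sigma$, where $y=(v-s)f>0$. Formula (19) now follows from (15) and the invariance of $J\,dx\,dy$. It is finite by (3).

Let $E(\varphi,\psi)=f^{2k}\varphi_x\psi_x+f^2\varphi_y\psi_y$ and $Q=|\zeta|^2$. Then
$$\mathcal Lv=0,\qquad\mathcal LQ=4(a+1)J,\qquad E(Q,Q)=4QJ.$$
Let $\Psi$ be smooth and zero on $(-\infty,s_0]$ for some $s_0>0$, with $\Psi''\ge0$ compactly supported. Integration by parts gives
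$$\begin{aligned}\iint\Psi''(v)E(v,Q)&=-4(a+1)\iint\Psi'(v)J,\\ \iint Q\,\Psi''(v)E(v,v)&=-\iint\Psi'(v)E(v,Q)=4(a+1)\iint\Psi(v)J.\end{aligned}\tag{20}$$

To justify (20), insert a cutoff $\chi_1\chi_2$. Here $\chi_1$ removes the neighborhood of infinity at scale $|\zeta|\sim\rho$, and $\chi_2=\chi_2(y/\eta)$ removes the strip $y\le\eta$.

On $\{v>s_0\}\cap\operatorname{supp}\chi_1$, the functions $v$ and $Q$ are bounded and $f\le y/s_0$. So the integral of $E(\chi_2,\chi_2)$ over this set is $O(\eta)$. On the same set $Q$ has finite energy by (19). Testing $\mathcal Lv=0$ against $\chi_1^2\chi_2^2(v-s_0)_+$ shows that $\chi_1^2E(v,v)$ is integrable there too. Using the square of the cutoff in (20), the terms containing $\nabla\chi_2$ therefore vanish as $\eta\to0$. In the coordinate $\zeta$ we have $v=\Gamma-T_g$, and the terms containing $\nabla\chi_1$ are $O(\rho^2)$. This proves (20).

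Since $E(v,Q)^2\le4QJ\,E(v,v)$, the Cauchy–Schwarz inequality and (20) give
$$(a+1)\Big(\iint\Psi'(v)J\Big)^2\le\iint\Psi(v)J\ \iint\Psi''(v)J.$$
Take for $\Psi$ a mollification of $(\,\cdot-s)_+$. The corresponding mollification $M(s)$ of (19) satisfies $MM''\ge(a+1)M'^2$, so $M^{-a}$ is concave. Concavity is preserved in the limit. ∎

## 4. Conclusion

On the line, and for every $q>1$, the $q$-Gaussians and the $q$-entropy belong to an associative convolution. It has a linearizing transform and a central limit theorem on compactly supported distributions, and it satisfies a sharp entropy power inequality. Free convolution is the member of this family for which equation (4) is linear.

Several questions remain open. We have proved the central limit theorem, the case of equality and the concavity only for compact support. The construction does not cover $q\le1$, higher dimensions, or the stretched $q$-Gaussians of [1] with $\alpha\neq2$. The generalized Fisher information converges in the central limit theorem, but we do not know whether it satisfies a Blachman–Stam inequality for $\circledast$.

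## 5. Appendix – Proof of Proposition 1

**Comparison and uniqueness.** The difference of two solutions of (4), or of (21) below, solves a linear elliptic equation with smooth coefficients and no zero-order term. It therefore obeys the maximum principle.

By monotonicity in $x$, the limit values of an extension at $(x,0)$ lie between $F(x-)$ and $F(x)$. Suppose that $F_\mu\le F_\nu+\delta$, and let $\tau>0$. Then $u_\mu(x-\tau,y)-u_\nu(x,y)$ has upper limit at most $\delta$ at every boundary point, and tends to $0$ at infinity. So it is at most $\delta$. Letting $\tau\to0$ proves (i) and uniqueness.

**Step 1: a regularized problem.** Put $r=y^{1/k}$. For small $\varepsilon$, choose a smooth nondecreasing $\Theta:\mathbb R\to[\varepsilon/2,2/\varepsilon]$ with $\Theta(p)=p$ on $[\varepsilon,1/\varepsilon]$ and $\Theta(p)\ge p$ for $p\le\varepsilon$. Consider
$$u_{yy}+\big(\Theta(ru_x)/r\big)^{2k-2}u_{xx}=0.\tag{21}$$
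This equation is uniformly elliptic on compact subsets of $H$. Like (4), it is invariant under translations in $x$ and under $(x,y)\mapsto(\lambda x,\lambda^ky)$.

A function $U(x/r)$ solves (21) when $P=U'$ satisfies
$$\big(\xi^2+k^2\Theta(P)^{2k-2}\big)P'+(1+k)\,\xi P=0.$$
The positive solutions are even, decreasing in $|\xi|$, and strictly ordered, and their graphs fill the half-plane $P>0$. They are comparable to $P(0)(1+|\xi|)^{-1-k}$, with constants depending on $\varepsilon$. We may thus index them by their integrals, as $P_m$ with $m>0$. Put $U_m(\xi)=\int_{-\infty}^\xi P_m$ and $U_0=0$.

Let $P_*=U_*'$, and define $m_\varepsilon$ by $P_{m_\varepsilon}(0)=P_*(0)$. Then $P_{m_\varepsilon}=P_*$ wherever $P_*\ge\varepsilon$. Moreover $P_{m_\varepsilon}\le C(1+|\xi|)^{-1-k}$ uniformly in $\varepsilon$. For $k\ge1$ this follows from $\Theta(P)\le P_*(0)$. For $k<1$ it follows from $\Theta(P)\ge P$, which gives $P_{m_\varepsilon}\le P_*$. Hence $m_\varepsilon\to1$.

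Choose atomless $\mu_\varepsilon\to\mu$ supported in $[-R,R]$, and put $F=m_\varepsilon F_{\mu_\varepsilon}$. The functions
$$u_b^-=U_{F(b)}\Big(\frac{x-b}r\Big),\qquad u_b^+=F(b)+U_{m_\varepsilon-F(b)}\Big(\frac{x-b}r\Big)$$
solve (21), and $u_b^-\le u_{b'}^+$ for all $b,b'$. For $b\le b'$ this holds because $F(b)\le F(b')$. For $b>b'$, the function $U_{m_\varepsilon}((x-b')/r)$ lies between them.

On a disc, a uniformly elliptic quasilinear equation in two variables, with smooth coefficients and no lower-order terms, is solvable for all continuous boundary data. Its solutions obey interior $C^{1,\gamma}$ estimates depending only on their supremum and the ellipticity [24, Theorems 12.4 and 12.5]. Schauder estimates then control all interior derivatives.

Solve (21) with data $\sup_bu_b^-$ on discs exhausting $H$, and pass to a subsequential limit. We obtain a smooth solution $u$ lying between all the barriers. It is continuous up to $y=0$, with value $F$, and for all $\tau>0$,
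$$\begin{gathered}U_{m_\varepsilon}\Big(\frac{x-R}r\Big)\le u\le U_{m_\varepsilon}\Big(\frac{x+R}r\Big),\\ F(x-\tau)-Cy\tau^{-k}\le u\le F(x+\tau)+Cy\tau^{-k}.\end{gathered}\tag{22}$$

Comparison with translates of $u$ gives $f=u_x\ge0$. The function $f$ solves $f_{yy}+(\tilde c^{\,2}f_x)_x=0$, where $\tilde c^{\,2}$ is the coefficient in (21). So $f>0$, and we can define $g,w,\zeta,t$ as before. For $\lambda>1$, comparison also gives
$$u(R+\lambda(x-R),\lambda^ky)\le u(x,y)\le u(-R+\lambda(x+R),\lambda^ky).$$
Differentiating at $\lambda=1$ yields $|t|\le R$.

**Step 2: the upper bound.** We claim that
$$rf(z)\le P_{m_\varepsilon}\big((x-t(z))/r\big).\tag{23}$$
We count critical points, as in [25]. Suppose that (23) fails at $z_*$, and let $b=t(z_*)$. For a suitable $m>m_\varepsilon$, the solution $U_m((x-b)/r)$ has the same gradient as $u$ at $z_*$. Let $D=u-U_m((x-b)/r)$.

Compactify $H$ to a closed rectangle, using the coordinates $\varrho=|x-b|+r\in[0,\infty]$ and $\xi=(x-b)/r\in[-\infty,\infty]$. By (22), $D$ extends continuously. Its values on the four sides are
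$$\begin{aligned}&F(b)-U_m(\xi)&&\text{on }\varrho=0,&\qquad&F(b-\varrho)&&\text{on }\xi=-\infty,\\ &(U_{m_\varepsilon}-U_m)(\xi)&&\text{on }\varrho=\infty,&\qquad&F(b+\varrho)-m&&\text{on }\xi=+\infty.\end{aligned}$$
So $D$ is nonconstant, and it is nonincreasing along both boundary paths from $(0,-\infty)$ to $(0,+\infty)$. Each of the sets $\{D>D(z_*)\}$ and $\{D<D(z_*)\}$ therefore meets the boundary in a connected set. By the maximum principle, each of their components meets the boundary. Both sets are thus connected.

By the Hartman–Wintner theorem [19], after a linear change of variables, $D-D(z_*)$ is asymptotic at $z_*$ to a nonzero homogeneous harmonic polynomial of degree at least $2$. There are then at least four sectors of alternating sign at $z_*$. This contradicts the Jordan curve theorem, and (23) follows.

**Step 3: the lower bound.** Put $\sigma=x+iy^k$. We claim that there are $R_0,c_1>0$, depending only on $q$, with the following property. If $R\le R_0$ and $0<\eta<1$, then for all small $\varepsilon$,
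$$f\ge c_1(y-\eta)\quad\text{on }\{|\sigma|\le2,\ y>\eta\}.\tag{24}$$
The proof uses a two-sided truncation of the gradient, in the spirit of [26]. Areas and gradients in this step refer to $\sigma$. The constants do not depend on $\eta$, $\varepsilon$, $\mu$ or $R\le1/2$.

Let $\mathcal A=\{1<|\sigma|<4\}\cap H$, and let $d=\frac14\inf_{\mathcal A}|\zeta_0|>0$. Put $S=\mathcal A\cap\{|\zeta|<2d\}$. As $R,\varepsilon\to0$, (23) gives $f\le f_0+o(1)$ locally uniformly. By (22), the integrals of $f$ over horizontal segments tend to those of $f_0$. Hence $f\to f_0$ in $L^1_{\rm loc}$, and $g=(x-t)f/(ky)\to g_0$. So the area $|S|$ tends to $0$, uniformly in $\mu$.

On $\mathcal A\cap\{y\ge\eta/2\}$, for small $\varepsilon$, (23) gives the representation (7). Wherever $|\zeta|\ge d$ in this set, we therefore have $\lambda\asymp1$, and
$$f\asymp y,\qquad w\asymp\operatorname{Im}\sigma,\qquad c\asymp y^{k-1}.\tag{25}$$
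At such points, for small $\varepsilon$, equation (21) coincides with (4). By (25), $\zeta$ then has bounded distortion as a function of $\sigma$. Since $g$ has the sign of $x-t$, the angle $\theta=\arg(g+iw)$ also satisfies $|\theta-\arg\sigma|\le C\operatorname{Im}\sigma$ there.

Let $Z=\min(\max(|\zeta|,d),2d)$. Choose a cutoff $0\le\chi\le1$, compactly supported in $\mathcal A\cap\{y>\eta/2\}$, equal to $1$ on $\mathcal A'=\{2\le|\sigma|\le3,\ y\ge\eta\}$, and with $\operatorname{Im}\sigma\,|\nabla\chi|\le C$. On its support, the Jacobian of $(Z,\theta)$ has constant sign and controls $|\nabla Z|^2$. Write $\theta=(\theta-\arg\sigma)+\arg\sigma$ and integrate the first term by parts:
$$\iint\chi^2|\nabla Z|^2\le C\Big|\iint\chi^2\,dZ\wedge d\theta\Big|\le C\iint\chi|\nabla Z|\,\big(\operatorname{Im}\sigma\,|\nabla\chi|+\chi\big)\le C\iint\chi|\nabla Z|.$$
Since $\nabla Z=0$ almost everywhere outside $S$, the Cauchy–Schwarz inequality gives $\iint_{\mathcal A'}|\nabla Z|\le C|S|$.

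Choose $R_0$ so that $|S|$ is small for small $\varepsilon$. Then some arc $\{|\sigma|=\varrho,\ y\ge\eta\}$, with $2\le\varrho\le3$, contains a point outside $S$, and $Z$ oscillates by less than $d$ along it. On this arc $|\zeta|>d$, so $f\ge c_1y$ by (25). The function $f-c_1(y-\eta)$ solves the same linear equation as $f$. It is nonnegative on the arc and on $y=\eta$, and (24) follows from the maximum principle.

**Step 4: passage to the limit.** Given $R$ and $z$, rescale $(x,y)$ to $(x/\lambda,y/\lambda^k)$ with $\lambda=C(R+\|z\|)$. This reduces to the situation of Step 3. By (23) and (24), on each compact subset of $H$ and for small $\varepsilon$, $f$ lies between two positive constants independent of $\varepsilon$. There (21) coincides with (4), and it is uniformly elliptic independently of $\varepsilon$.

A subsequence therefore converges in $C^\infty_{\rm loc}$ to a solution of (4). By (22), this solution is an extension of $\mu$. The bound $|t|\le R$, together with (23) and the rescaled form of (24) with $\eta\to0$, gives (6).

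Finally, (6) and the limiting form of (22) hold uniformly over all distributions supported in $[-R,R]$. The same compactness argument, together with uniqueness, proves (iii). ∎
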